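# Online Minimization of Polarization and Disagreement: A Short Regret Proof via Kronecker Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret guarantee of Cinus, Kuroki, Miyauchi and Bonchi for reducing polarization and disagreement in the Friedkin–Johnsen model when innate opinions are hidden. For $n$ agents, horizon $T$ and curvature $\kappa$, they bound the regret of a two-stage bandit algorithm by $\widetilde{\mathcal O}(\max\{1/\kappa,\sqrt n\}\sqrt{nT})$. We give a short, self-contained proof. Passing from each arm $X$ to $X\otimes X$ removes the empirical process theory from the analysis, and one elementary moment comparison then supplies all the concentration that is needed. With the same algorithm and hypotheses, the proof gives the sharper bound $\widetilde{\mathcal O}((1/\kappa+n)\sqrt T)$. We also show that forest matrices cannot meet the original curvature condition as written. Our proof covers both that condition and a weaker one that they can meet.

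## 1 Introduction

A platform that rewires a social network also changes the opinions its users express. The model of Friedkin and Johnsen (1990) makes this effect computable. Musco et al. (2018) used it to pose the minimization of polarization plus disagreement, and Zhu et al. (2021) pursued this objective by recommending links. Both works take the innate opinions as given.

Cinus et al. (2026) consider a learner who sees only a noisy value of the objective after each intervention. Their algorithm, *OPD-Min-ESTR*, follows the two-stage scheme for low-rank bandits (Jun et al., 2019; Lu et al., 2021; Kang et al., 2022). It estimates the direction of the opinion vector and then runs a linear bandit in dimension $2n-1$.

Their proof of the regret bound is the only one we know. It invokes Talagrand's concentration inequality, the contraction principle, two bounds on random matrix series, two general results on regularized estimation, and the Davis–Kahan theorem.

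**Our Contributions.**

1. We prove their main theorem (their Theorem 4.1) without invoking any of these results. The complete proof is in Appendices B–D. It includes the verification of restricted strong convexity (RSC) under uniform exploration, with the same order of burn-in.
2. The proof removes a factor $\sqrt n$ from the term that depends on $\kappa$.
3. We identify a direction in the original RSC cone that no forest matrix can detect, and we exclude it by a tie-breaking rule. Our proof does not exploit this defect: it applies verbatim to the original and the repaired condition.

**Technical Challenges.** The heaviest part of the original analysis controls the average of $\langle X_t,\Delta\rangle^2$ uniformly in $\Delta$. The usual representation of this quadratic form uses $\operatorname{vec}(X)\operatorname{vec}(X)^\top$, whose operator norm can be of order $n$. The matrix $X\otimes X$ has the same entries in different positions, and its operator norm is at most one. Moreover,
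$$\langle X,\Delta\rangle^2=\langle X\otimes X,\ \Delta\otimes\Delta\rangle,\qquad \|\Delta\otimes\Delta\|_{\rm nuc}=\|\Delta\|_{\rm nuc}^2. \tag{1}$$
Uniformity in $\Delta$ therefore follows from a bound on the operator norm of a single random sum. The noise requires such a bound anyway, so one lemma serves both purposes. Appendix A compares the two proofs and credits the ideas we borrow.

## 2 Background

Consider an undirected weighted graph on $n=|V|$ agents with Laplacian $L$. The innate opinions form a nonzero vector $s\in[-1,1]^n$ with $\mathbf 1^\top s=0$. The Friedkin–Johnsen equilibrium is $z=Xs$, where $X=(I+L)^{-1}$ is the *forest matrix*. Polarization $\|z\|^2$ and disagreement $z^\top Lz$ add up to
$$f(X)=s^\top Xs=\langle X,\Theta^*\rangle,\qquad \Theta^*=ss^\top.$$
The only property of forest matrices used in the main proof is $0\preceq X\preceq I$.

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and use the duality $|\langle A,B\rangle|\le\|A\|_{\rm op}\|B\|_{\rm nuc}$. For symmetric $A$, the eigenvalues of $A\otimes A$ are the pairwise products of those of $A$. This gives $0\preceq X\otimes X\preceq I$ and the second identity in (1). The first identity follows by expanding the square.

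## 3 Problem Formulation

**Online Learning Protocol.** The learner has a finite set $\mathcal X$ of forest matrices. In round $t$ it plays $X_t\in\mathcal X$ and sees $Y_t=f(X_t)+\eta_t$, where the $\eta_t$ are independent standard normal variables.

**Objective and Regret.** With $X^*$ a minimizer of $f$ over $\mathcal X$, the regret is
$$R_T=\sum_{t=1}^T\big(f(X_t)-f(X^*)\big).$$

## 4 Algorithm and Regret Analysis

Fix $\delta\in(0,1)$ and an exploration length $T_1$. As in Cinus et al. (2026), set
$$\ell=\log(2n/\delta),\qquad \lambda=\sqrt{8\ell/T_1},\qquad k=2n-1.$$

> **Algorithm 1: OPD-Min-ESTR (Cinus et al., 2026).**
>
> *Stage 1.* Play $T_1$ arms chosen independently of the noise, for example uniformly at random. Let $\widehat\Theta$ be a symmetric minimizer of
> $$\frac1{2T_1}\sum_{t\le T_1}\big(Y_t-\langle X_t,\Theta\rangle\big)^2+\lambda\|\Theta\|_{\rm nuc}. \tag{2}$$
> Take a unit eigenvector $\hat s$ for its largest eigenvalue, and complete it to an orthogonal matrix $\widehat S=[\hat s,\widehat S_\perp]$.
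>
> *Stage 2.* Let $x(X)\in\mathbb R^k$ list the entries in the first row and column of $\widehat S^\top X\widehat S$. Run a linear bandit algorithm on these features for the remaining rounds.

A symmetric minimizer exists because (2) is convex, coercive and invariant under transposition.

### 4.1 Stage 1: Estimating the Opinion Direction

Let $\mathbb H$ be a linear space of symmetric matrices containing $\Theta^*$ and every possible output $\widehat\Theta$. Taking all symmetric matrices gives the setting of Cinus et al. Put $u=s/\|s\|$ and $Q=I-uu^\top$, and define
$$\mathcal C=\big\{\Delta\in\mathbb H:\ \|Q\Delta Q\|_{\rm nuc}\le3\|\Delta-Q\Delta Q\|_{\rm nuc}\big\},\qquad q(\Delta)=\frac1{T_1}\sum_{t\le T_1}\langle X_t,\Delta\rangle^2.$$

**Assumption 1 (RSC).** For some $\kappa>0$ and $0\le\tau^2\le\kappa/128$,
$$q(\Delta)\ge\kappa\|\Delta\|_F^2-2\tau^2\|\Delta\|_{\rm nuc}^2\qquad\text{for all }\Delta\in\mathcal C. \tag{3}$$

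This is their Assumption 2, together with the restriction on $\tau^2$ from their Proposition 1. Under uniform exploration, their burn-in condition $T\ge T_0$ enforces that restriction. To treat this case, let
$$\bar q(\Delta)=\frac1{|\mathcal X|}\sum_{X\in\mathcal X}\langle X,\Delta\rangle^2,\qquad \kappa_{\min}=\inf_{\Delta\in\mathcal C\setminus\{0\}}\frac{\bar q(\Delta)}{\|\Delta\|_F^2}.$$

**Proposition 1 (RSC under Uniform Exploration).** *Let the exploration arms be independent and uniform on $\mathcal X$. With probability at least $1-\delta$, every symmetric $\Delta$ satisfies*
$$|q(\Delta)-\bar q(\Delta)|\le2\sqrt{\ell/T_1}\;\|\Delta\|_{\rm nuc}^2.$$
*On this event, Assumption 1 holds whenever $0<\kappa\le\kappa_{\min}$ and $T_1\ge2^{14}\ell/\kappa^2$.*

The error of Stage 1 enters the regret only through $r=s-\langle\hat s,s\rangle\hat s$, the part of $s$ that $\hat s$ misses.

**Proposition 2 (Residual Bound).** *Fix exploration arms satisfying Assumption 1. With probability at least $1-\delta$,*
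$$\|r\|^2\le\varepsilon:=\frac{1152\,\ell}{\kappa^2\|s\|^2\,T_1}.$$

### 4.2 Stage 2: The Reduced Linear Bandit

The reduced problem has linear loss $g(X)=\langle x(X),x(\Theta^*)\rangle$. As in the original proof, its regret is measured on the arms actually played:
$$R_T^{\rm sub}=\sum_{T_1<t\le T}\big(g(X_t)-g(X^*)\big).$$

### 4.3 Regret Analysis

**Theorem 4.1 (Regret of OPD-Min-ESTR).** *Let $T_1\asymp\sqrt{T\ell}/(\kappa\|s\|^2)$.*

*(a) Under Assumption 1, with probability at least $1-\delta$,*
$$R_T\le\mathcal O\big(\sqrt{T\ell}/\kappa\big)+R_T^{\rm sub}. \tag{4}$$
*In particular, if $R_T^{\rm sub}=\widetilde{\mathcal O}(k\sqrt T)$, then $R_T=\widetilde{\mathcal O}\big((1/\kappa+n)\sqrt T\big)$, and hence*
$$R_T=\widetilde{\mathcal O}\Big(\max\Big\{\frac1\kappa,\sqrt n\Big\}\sqrt{nT}\Big).$$

*(b) Suppose instead that exploration is independent and uniform, and that $0<\kappa\le\kappa_{\min}$. There is $T_0\asymp\|s\|^4\ell/\kappa^2$ such that, for $T\ge T_0$, the same conclusions hold with probability at least $1-2\delta$.*

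Part (a) contains the theorem of Cinus et al. Part (b) contains its combination with their Remark 1. Running the algorithm with $\delta/2$ gives confidence $1-\delta$ in (b) as well.

**Remark 1.** If $\mathbb H$ consists of all symmetric matrices, forest matrices always give $\kappa_{\min}=0$ and never satisfy Assumption 1. One should break ties in (2) so that $\mathbf 1$ is an eigenvector of $\widehat\Theta$, and shrink $\mathbb H$ accordingly. Natural arm sets then have $\kappa_{\min}>0$. Appendix E.1 proves these claims.

## 5 Conclusion

The regret bound for OPD-Min-ESTR follows from a moment comparison, the optimality of $\widehat\Theta$ and $\hat s$, and the inequality $0\preceq X\preceq I$. The Kronecker argument applies to any trace regression problem with independent measurements bounded in operator norm. It remains to determine how large the repaired curvature can be for realistic families of interventions.

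# Appendix

## A Comparison with Existing Analyses

| Step | Cinus et al. (2026) | This paper |
|---|---|---|
| RSC under uniform exploration | Talagrand's inequality, symmetrization, contraction, a matrix Rademacher bound | Identity (1), symmetrization, Lemma 1 |
| Noise | Gaussian series theorem of Tropp (2012) | Lemma 1 again |
| Estimation error | Propositions 9.13 and 10.6 of Wainwright (2019) | Inequality (7) |
| Eigenvector error | Davis–Kahan and an angle computation | One inner product |
| Projection error | Frobenius bounds on two blocks, costing $\sqrt n$ | Identity (9) |

Several ingredients are borrowed.

- Lemma 1 is a special case of known matrix series bounds (Oliveira, 2010; Tropp, 2012). This case needs neither the Golden–Thompson inequality nor Lieb's theorem. Comparing trace moments term by term with scalar moments goes back to Tomczak-Jaegermann (1974); see also Boedihardjo (2015).
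- Proposition 1 is a matrix analogue of the Lasso estimate $|v^\top(\widehat\Sigma-\Sigma)v|\le\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\,\|v\|_1^2$ (van de Geer and Bühlmann, 2009).
- Inequality (7) is the standard cone argument (Bickel et al., 2009; Negahban and Wainwright, 2011), written out for rank one.
- Testing against a difference of projectors is the curvature argument of Vu and Lei (2012).
- The division of regret into exploration, projection error and reduced regret is that of Kang et al. (2022) and Cinus et al. (2026).

The main departure from the original proof is the use of (1) to eliminate the empirical process. We have not seen this step in earlier work on low-rank bandits.

## B RSC Condition

### B.1 Auxiliary Result

**Lemma 1.** *Let $A_1,\dots,A_m$ be fixed symmetric $d\times d$ matrices with $\|A_t\|_{\rm op}\le1$. Let $\xi_1,\dots,\xi_m$ be independent standard normal variables, or independent uniform signs. Then $Z=\|\sum_t\xi_tA_t\|_{\rm op}$ satisfies*
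$$\mathbb E\,e^{\theta Z}\le2d\,e^{m\theta^2/2}\qquad\text{for all }\theta>0. \tag{5}$$

*Proof.* Every mixed moment of the $\xi_t$ is nonnegative, and every product of the $A_t$ has trace at most $d$. So for even $p$,
$$\mathbb EZ^p\le\mathbb E\operatorname{tr}\Big(\sum_t\xi_tA_t\Big)^p=\sum_{t_1,\dots,t_p}\mathbb E[\xi_{t_1}\cdots\xi_{t_p}]\operatorname{tr}(A_{t_1}\cdots A_{t_p})\le d\,\mathbb E\Big(\sum_t\xi_t\Big)^p.$$
Multiplying by $\theta^p/p!$ and summing over even $p\ge0$ gives
$$\tfrac12\,\mathbb Ee^{\theta Z}\le\mathbb E\cosh(\theta Z)\le d\,\mathbb E\cosh\Big(\theta\sum_t\xi_t\Big)=d\,(\mathbb Ee^{\theta\xi_1})^m\le d\,e^{m\theta^2/2}.\qquad\blacksquare$$

By Markov's inequality with $\theta=h/m$, any random variable satisfying (5) also satisfies
$$\mathbb P(Z>h)\le2d\,e^{-h^2/(2m)}\qquad\text{for all }h>0. \tag{6}$$

### B.2 Proof of Proposition 1

Let $D=\sum_{t\le T_1}\big(X_t\otimes X_t-\mathbb E[X_t\otimes X_t]\big)$. By (1), every symmetric $\Delta$ satisfies
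$$T_1\,|q(\Delta)-\bar q(\Delta)|=|\langle D,\Delta\otimes\Delta\rangle|\le\|D\|_{\rm op}\|\Delta\|_{\rm nuc}^2.$$

Take an independent copy $(X_t')$ of the exploration arms, and put $A_t=X_t\otimes X_t-X_t'\otimes X_t'$. Both terms lie between $0$ and $I$, so $\|A_t\|_{\rm op}\le1$. Multiplying the $A_t$ by independent uniform signs $\xi_t$ preserves their joint law. Apply Jensen's inequality over $(X_t')$, and then Lemma 1 conditionally on $(A_t)$:
$$\mathbb Ee^{\theta\|D\|_{\rm op}}\le\mathbb Ee^{\theta\|\sum_tA_t\|_{\rm op}}=\mathbb Ee^{\theta\|\sum_t\xi_tA_t\|_{\rm op}}\le2n^2e^{T_1\theta^2/2}.$$

By (6), $\|D\|_{\rm op}\le2\sqrt{T_1\ell}$ except with probability at most $2n^2e^{-2\ell}\le\delta$. This proves the first claim. For $\kappa\le\kappa_{\min}$ it gives (3) with $\tau^2=\sqrt{\ell/T_1}$, which is at most $\kappa/128$ when $T_1\ge2^{14}\ell/\kappa^2$. $\blacksquare$

## C Proof of Proposition 2

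Let $W=T_1^{-1}\sum_{t\le T_1}\eta_tX_t$. By Lemma 1 and (6) with $h=\sqrt{2T_1\ell}$, we have $\|W\|_{\rm op}\le\lambda/2$ except with probability at most $2ne^{-\ell}=\delta$. We work on this event.

**Optimality of $\widehat\Theta$.** Put
$$\Delta=\widehat\Theta-\Theta^*\in\mathbb H,\qquad a=\|\Delta-Q\Delta Q\|_{\rm nuc},\qquad b=\|Q\Delta Q\|_{\rm nuc}.$$
The symmetric matrices $\Theta^*$ and $Q\Delta Q$ have orthogonal ranges, so
$$\|\widehat\Theta\|_{\rm nuc}\ge\|\Theta^*+Q\Delta Q\|_{\rm nuc}-a=\|\Theta^*\|_{\rm nuc}+b-a.$$
Comparing the values of (2) at $\widehat\Theta$ and $\Theta^*$ now gives
$$0\le q(\Delta)\le2\langle W,\Delta\rangle+2\lambda(a-b)\le\lambda(a+b)+2\lambda(a-b)=\lambda(3a-b). \tag{7}$$
Thus $b\le3a$, that is, $\Delta\in\mathcal C$.

The matrix $\Delta-Q\Delta Q=uu^\top\Delta+Q\Delta uu^\top$ has rank at most two, and its inner product with $Q\Delta Q$ is zero. Hence $a\le\sqrt2\|\Delta\|_F$ and $\|\Delta\|_{\rm nuc}^2\le(4a)^2\le32\|\Delta\|_F^2$. By Assumption 1 and (7),
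$$\tfrac\kappa2\|\Delta\|_F^2\le q(\Delta)\le3\sqrt2\,\lambda\|\Delta\|_F,\qquad\text{so}\qquad\|\Delta\|_F\le6\sqrt2\,\lambda/\kappa. \tag{8}$$

**Optimality of $\hat s$.** Let $M=\hat s\hat s^\top-uu^\top$. Since $\hat s$ is a top eigenvector, $\langle M,\widehat\Theta\rangle\ge0$. Since $\|r\|^2=\|s\|^2-\langle\hat s,s\rangle^2$, we have $\langle M,\Theta^*\rangle=-\|r\|^2$ and $\|M\|_F=\sqrt2\|r\|/\|s\|$. By (8),
$$\|r\|^2\le\langle M,\Delta\rangle\le\|M\|_F\|\Delta\|_F\le\frac{12\lambda}{\kappa\|s\|}\,\|r\|.$$
Therefore $\|r\|^2\le144\lambda^2/(\kappa^2\|s\|^2)=\varepsilon$. $\blacksquare$

## D Proof of Theorem 4.1

**(a)** Rotation by $\widehat S$ preserves inner products, and the features omit only the lower right block. Since $r=\widehat S_\perp\widehat S_\perp^\top s$ and $0\preceq X\preceq I$,
$$f(X)-g(X)=\big\langle\widehat S_\perp^\top X\widehat S_\perp,\ \widehat S_\perp^\top ss^\top\widehat S_\perp\big\rangle=r^\top Xr\in\big[0,\|r\|^2\big]. \tag{9}$$
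A round of Stage 2 therefore costs at most $g(X_t)-g(X^*)+\|r\|^2$. A round of Stage 1 costs at most $\|s\|^2$, because $0\le f\le\|s\|^2$. By Proposition 2, with probability at least $1-\delta$,
$$R_T\le\|s\|^2T_1+\frac{1152\,\ell\,T}{\kappa^2\|s\|^2T_1}+R_T^{\rm sub}.$$
For the stated $T_1$, the first two terms are $\mathcal O(\sqrt{T\ell}/\kappa)$. This is (4).

**(b)** Let $c>0$ be a constant with $T_1\ge c\sqrt{T\ell}/(\kappa\|s\|^2)$, and put $T_0=2^{28}c^{-2}\|s\|^4\ell/\kappa^2$. Then $T\ge T_0$ gives $T_1\ge2^{14}\ell/\kappa^2$. By Proposition 1, Assumption 1 holds with probability at least $1-\delta$. Apply (a) conditionally on the exploration arms. $\blacksquare$

## E Discussion of the Hypotheses

Nothing in this appendix is used in the proof above.

### E.1 The Choice of $\mathbb H$

Every forest matrix satisfies $X\mathbf 1=\mathbf 1$. Hence $\Delta_0=s\mathbf 1^\top+\mathbf 1s^\top$ has $\langle X,\Delta_0\rangle=2s^\top\mathbf 1=0$ for every arm. Also $Q\Delta_0Q=0$, so $\Delta_0\in\mathcal C$ when $\mathbb H$ contains all symmetric matrices. In that case $\kappa_{\min}=0$. The nonzero eigenvalues of $\Delta_0$ are $\pm\sqrt n\|s\|$, so (3) forces $\tau^2\ge\kappa/4$, and Assumption 1 fails.

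Let $\mathbb H_0$ be the space of symmetric matrices having $\mathbf 1$ as an eigenvector. These are the symmetric matrices that commute with the reflection $U=I-2\mathbf 1\mathbf 1^\top/n$. The space contains $\Theta^*$ and all arms. If $\Theta$ is a symmetric minimizer of (2), then so is $U\Theta U$, and by convexity so is $(\Theta+U\Theta U)/2\in\mathbb H_0$. With this choice of minimizer, Theorem 4.1 applies with $\mathbb H=\mathbb H_0$.

The hypotheses can now be met. Take any Laplacian $L$ and its single-edge reinforcements $L+vv^\top$, where $v=e_i-e_j$ and $i<j$. With $X_0=(I+L)^{-1}$, the Sherman–Morrison formula shows that the arms are
$$X_0\qquad\text{and}\qquad X_0-\frac{X_0vv^\top X_0}{1+v^\top X_0v}.$$
The matrices $vv^\top$ span the symmetric matrices that annihilate $\mathbf 1$, and $B\mapsto X_0BX_0$ is a bijection of that space. Since $X_0\mathbf 1=\mathbf 1$, the arms span $\mathbb H_0$. Thus $\bar q$ is positive definite on $\mathbb H_0$, and $\kappa_{\min}>0$ for every $s$.

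### E.2 Some Restriction on the Tolerance Is Necessary

If $\tau^2=\kappa/2$ were allowed, (3) would hold for every $\kappa$. We could then take $\kappa=\sqrt{T\ell}/\|s\|^2$ and $T_1=1$, and $T\ge T_0$ would hold for large $T$.

Replacing $\Theta$ by $\langle X_1,\Theta\rangle\mathbf 1\mathbf 1^\top/n$ then does not increase (2). So on the event $Y_1\ge-\lambda$, which has probability at least $1-\delta$, the matrix $\max\{Y_1-\lambda,0\}\mathbf 1\mathbf 1^\top/n$ is a minimizer and $\hat s=\mathbf 1/\sqrt n$ is a valid output.

All arms now have the same features. A learner that always plays the worst arm has $R_T^{\rm sub}=0$, yet its regret is linear unless $f$ is constant on $\mathcal X$. The original theorem must therefore be read with a restriction on the tolerance, as in its proof.

### E.3 Learners with a Guarantee Only for Exactly Linear Feedback

Like the original theorem, Theorem 4.1 assumes a bound on $R_T^{\rm sub}$ for the actual run, in which the feedback has bias $\beta_t=r^\top X_tr$. Kang et al. (2022) and Jedra et al. (2024) handle such bias with algorithms for misspecified bandits. Here a standard change of measure suffices to recover the original rate.

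Suppose that, on exactly linear feedback, the learner run at confidence $\gamma$ has regret
$$\widetilde{\mathcal O}\big(k\sqrt T+\sqrt{kT\log(1/\gamma)}\big)$$
with probability at least $1-\gamma$, where the hidden factors do not depend on $\gamma$. This is the form of the OFUL bound (Abbasi-Yadkori et al., 2011).

Condition on a Stage 1 outcome with $\|r\|^2\le\varepsilon$. Let $\mathbb P$ be the true law of Stage 2, and let $\mathbb P_0$ be its law under feedback $g(X_t)+\eta_t$. The likelihood ratio is
$$\Lambda=\prod_{T_1<t\le T}\exp\Big(\beta_t\big(Y_t-g(X_t)\big)-\beta_t^2/2\Big).$$
Under $\mathbb P_0$, given the past and $X_t$, the $t$-th factor has second moment $e^{\beta_t^2}\le e^{\varepsilon^2}$. Hence $\mathbb E_0\Lambda^2\le e^{T\varepsilon^2}$, and Cauchy–Schwarz gives $\mathbb P(E)^2\le e^{T\varepsilon^2}\,\mathbb P_0(E)$ for every event $E$.

Run the learner with $\gamma=\delta^2e^{-T\varepsilon^2}$. Its guarantee then fails under $\mathbb P$ with probability at most $\delta$. Since $T\varepsilon^2=\mathcal O(\ell/\kappa^2)$, we obtain $R_T^{\rm sub}=\widetilde{\mathcal O}(n\sqrt T+\sqrt{nT}/\kappa)$. By (4), the bound $R_T=\widetilde{\mathcal O}(\max\{1/\kappa,\sqrt n\}\sqrt{nT})$ still holds, at the cost of an additional failure probability $\delta$.
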